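# A Central Limit Theorem and the Exact Limiting Variance of Sample Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) keeps $N$ points and draws each proposal from a distribution fitted to their mean and covariance. Its ergodic theorem covers diagonal covariances and almost every initial state, and gives no error estimate. We extend that theorem to every target density, every nondegenerate initial state and full covariances, assuming only a positive proposal density. We then determine the efficiency of the algorithm. Consider Gaussian, Gaussian scale-mixture or Student proposals, and a bounded target on $\mathbb R^d$ that has $2d+2$ moments and satisfies a mild accessibility condition. For test functions satisfying a moment condition, the asymptotic variance per iteration converges as $N\to\infty$ to exactly twice that of self-normalized importance sampling whose proposal uses the true target moments. If this limit is finite, a central limit theorem holds for all large $N$. No bound on the importance weights is needed. An example shows that the accessibility condition cannot be omitted.

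## 1 Introduction

A global proposal is efficient only if it resembles the target $\pi$, whose location and scale are usually unknown. SA-MCMC (Zhu, 2019) learns them from the state of a Markov chain with invariant law $\pi^{\otimes N}$, using one new target evaluation per iteration. We ask how its accuracy compares with that of a method that knows these parameters in advance.

Zhu's main theorem gives convergence in total variation and a law of large numbers from almost every initial state. It assumes a diagonal covariance, $N\ge3$, and local upper and lower bounds on the target and the proposal. Zhu also proves uniform ergodicity when the ratio of proposal to target is bounded above and below uniformly in the proposal parameter. That hypothesis fails for location-scale families with unrestricted scale.

We strengthen the main theorem in three steps. Theorem 1 removes the restrictions on the target and the covariance, and allows every nondegenerate start. Theorem 2 bounds the asymptotic variance $\sigma_N^2(h)$ from both sides for every $N$. Theorem 3, the main result, shows under conditions (C1)–(C4) below that
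$$\lim_{N\to\infty}\sigma_N^2(h)=2\int (h-\pi h)^2\,\frac{\pi^2}{q_*},$$
where $q_*$ is the proposal fitted to the true moments of $\pi$.

The difficulty is that the number of iterations tends to infinity first. For fixed $N$, the chain eventually visits states with nearly singular covariance, and it may stay there for a long time. Although such states are exponentially rare, they can make the variance infinite for every $N$ (Proposition 2).

**Related work.** Substitution chains go back to the Sample Metropolis–Hastings method of Lewandowski and Liu (see Liang et al., 2010) and to the sequential substitution method of Chan and Lai.

The closest variance result we know concerns independent Metropolis–Hastings with a fixed proposal. Deligiannidis and Lee (2016) show that for $h\in L^2(\pi)$ its asymptotic variance is at least that of self-normalized importance sampling, and that the two are finite together. Bertholom et al. (2026) compare other samplers with fixed independent proposals. Results for fixed proposals do not transfer automatically to adaptive ones, because adaptation can inflate the variance (Atchadé, 2010).

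For proposals built from a population, Clarté et al. (2021) prove mean-field limits on compact spaces, with proposals bounded above and below. Tan and Chen (2026) control covariance collapse in ensemble Langevin dynamics with a Lyapunov function. We instead use the path method for Dirichlet forms (Diaconis and Stroock, 1991; Sinclair, 1992).

## 2 Sample Adaptive MCMC

Let $\pi$ be a finite-valued probability density on $\mathbb R^d$, and let $\Theta=\{\pi>0\}$. For $S=(\theta_1,\dots,\theta_N)$, write $\bar f(S)=N^{-1}\sum_n f(\theta_n)$. Let $\mu(S)$ and $\operatorname{Cov}(S)$ be the sample mean and covariance, with divisor $N$. There are two versions of the algorithm:

- *Full:* $\Sigma(S)=\operatorname{Cov}(S)$ and $N\ge d+1$.
- *Diagonal:* $\Sigma(S)=\operatorname{diag}\operatorname{Cov}(S)$ and $N\ge2$.

For smaller $N$, $\Sigma(S)$ is always singular. The state space is $\mathcal X=\{S\in\Theta^N:\Sigma(S)\text{ is invertible}\}$. Throughout, the proposal density $q(y\mid S)=q(y\mid\mu(S),\Sigma(S))$ is jointly measurable, positive and finite.

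An iteration draws $\theta_0\sim q(\cdot\mid S)$ and rejects it if $\pi(\theta_0)=0$. Otherwise, let $U=(\theta_0,\dots,\theta_N)$, let $U_{-i}$ be $U$ without $\theta_i$, and set
$$\lambda_i=\frac{q(\theta_i\mid U_{-i})}{\pi(\theta_i)},\qquad \Lambda=\sum_{i=0}^N\lambda_i .$$
Index $i$ is chosen with probability $\lambda_i/\Lambda$. If $i\ge1$, then $\theta_0$ replaces $\theta_i$. For $S\in\mathcal X$, all the $\Sigma(U_{-i})$ are invertible unless $\theta_0$ lies in a finite union of hyperplanes, so the chain $S^{(t)}$ is well defined.

The estimator of $\pi h$ and its asymptotic variance are
$$\hat h_K=\frac1K\sum_{t=1}^K\bar h(S^{(t)}),\qquad \sigma_N^2(h)=\lim_{K\to\infty}K\operatorname{Var}(\hat h_K)\in[0,\infty].$$
Here $h\in L^2(\pi)$ and the variance is computed in stationarity.

## 3 Theory

All results apply to both versions of the algorithm.

**Theorem 1.** *For every target density and every $S^{(0)}\in\mathcal X$:*

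1. *The law of $S^{(K)}$ converges to $\pi^{\otimes N}$ in total variation.*
2. *If $h\in L^1(\pi)$, then $\hat h_K\to\pi h$ almost surely.*
3. *If $h\in L^2(\pi)$ and $\sigma_N^2(h)<\infty$, then $\sqrt K(\hat h_K-\pi h)\Rightarrow\mathcal N(0,\sigma_N^2(h))$.*

**Theorem 2.** *Let $h\in L^2(\pi)$ with $\pi h=0$. Let $(\theta_0,S)\sim\pi^{\otimes(N+1)}$ and $q_N=\mathbb E\,q(\cdot\mid S)$. Then*
$$2\int \frac{h^2\pi^2}{q_N}\;\le\;\sigma_N^2(h)+\frac{\pi(h^2)}N\;\le\;2\,\mathbb E\left[\big(h(\theta_0)-\bar h(S)\big)^2\frac{\pi(\theta_0)}{q(\theta_0\mid S)}\right].$$

The upper bound does not suffice for Gaussian proposals. Even for a Gaussian target and a nonconstant linear $h$, states with small covariance make it infinite for every $N$. We handle such states under the following conditions. Put $v(\theta)=(1+|\theta|)^{d+1}$.

**(C1)** $q(y\mid\mu,\Sigma)=c_\varphi(\det\Sigma)^{-1/2}\exp\{-\varphi((y-\mu)^T\Sigma^{-1}(y-\mu))\}$, where $\varphi$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$.

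**(C2)** $\pi$ is bounded and $\pi(v^2)<\infty$.

**(C3)** There are finitely many points, called *hubs*, each with a neighborhood on which $\pi$ is bounded away from zero, and constants $C,\alpha>0$, with the following property. For every small $\varepsilon>0$ there is a Borel set $\Theta_\varepsilon$ with $\pi(\Theta_\varepsilon)\ge1-C\varepsilon^\alpha$. Each of its points is joined to a hub by a path of length at most $1/\varepsilon$ on whose $\varepsilon$-neighborhood $\pi\ge\varepsilon$.

**(C4)** $h^2v\in L^{1+\delta}(\pi)$ for some $\delta>0$.

Condition (C1) includes Gaussian and Student proposals. It also includes finite Gaussian scale mixtures, because sums of log-convex functions are log-convex. If $\pi$ has all moments, (C4) holds whenever $h\in L^p(\pi)$ for some $p>2$. The hubs in (C3) need not be connected to each other.

Let $\mu_*$ be the mean of $\pi$. Let $\Sigma_*$ be its covariance in the full version, and the diagonal of its covariance in the diagonal version. Define
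$$q_*=q(\cdot\mid\mu_*,\Sigma_*),\qquad w=\pi/q_*,\qquad V(h)=\pi\big((h-\pi h)^2w\big).$$
When finite, $V(h)$ is the variance in the central limit theorem for self-normalized importance sampling from $q_*$.

**Theorem 3.** *Under (C1)–(C4),*
$$\lim_{N\to\infty}\sigma_N^2(h)=2V(h)\quad\text{in }[0,\infty].$$
*In particular, if $V(h)<\infty$, then for all sufficiently large $N$ the central limit theorem holds from every $S^{(0)}\in\mathcal X$.*

The next two results show that (C3) is widely satisfied and cannot be dropped.

**Proposition 1.** *Condition (C3) holds in each of the following cases, where $c,C,s>0$:*

1. *$\pi$ is log-concave.*
2. *$\pi(\theta)\ge ce^{-C|\theta|^s}$ everywhere and $\int e^{c|\theta|^s}\pi<\infty$.*
3. *$\pi(\theta)\ge c(1+|\theta|)^{-C}$ everywhere and $\int|\theta|^s\pi<\infty$.*

*It is preserved under finite mixtures, and under reweighting by functions bounded away from $0$ and $\infty$.*

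**Proposition 2.** *Let $d=1$, let the proposal be Gaussian, and let*
$$\pi(\theta)\propto e^{-\theta^4}+\sum_{j\ge2}e^{-j^3}\mathbf 1\{|\theta-j|\le j^{-2}\},\qquad h=\mathbf 1\{\theta>1\}.$$
*Then (C1), (C2) and (C4) hold and $w$ is bounded, but $\sigma_N^2(h)=\infty$ for every $N\ge2$.*

## 4 Examples and discussion

The factor 2 has an informal explanation. For large $N$, a point proposed at $\theta$ survives for a roughly exponential time with mean $Nw(\theta)$. Its lifetime acts as a random importance weight, and the second moment of an exponential variable is twice its squared mean.

For a Gaussian target and the full Gaussian proposal, $q_*=\pi$. The effective sample size per iteration, $\operatorname{Var}_\pi(h)/\sigma_N^2(h)$, therefore tends to $1/2$ for every nonconstant $h$ satisfying (C4), in every dimension.

For the diagonal Gaussian proposal, take $\pi=\mathcal N(0,\Omega)$ with $\Omega$ a correlation matrix, and $h(\theta)=u^T\theta$ with $u\ne0$. If the largest eigenvalue of $\Omega$ is below 2, a Gaussian integral gives
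$$\lim_{N\to\infty}\sigma_N^2(h)=\frac{2\,u^T\Omega(2I-\Omega)^{-1}u}{\sqrt{\det(\Omega(2I-\Omega))}}.$$
Otherwise the limit is infinite. This is the exact correlation threshold at which the limiting efficiency of this version vanishes.

Theorem 3 concerns a fixed target. It gives no rate in $N$, and we do not claim that the moment conditions are optimal.

## Appendix 1: Proof of ergodicity from every state

We use three standard results.

- An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every state (Tierney, 1994, Theorem 1).
- A stationary, reversible, ergodic chain satisfies the central limit theorem for each $L^2$ function with finite asymptotic variance (Kipnis and Varadhan, 1986).
- For such a chain, with kernel $P$ and Dirichlet form $\mathcal E(F)=\langle F,(I-P)F\rangle$, the asymptotic variance of a centered $H\in L^2$ is
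$$2\sup_{F\in L^2}\{2\langle H,F\rangle-\mathcal E(F)\}-\langle H,H\rangle. \tag{1}$$
See Caracciolo et al. (1990), or Deligiannidis and Lee (2016, equation (5)).

The reduction below to the eventual replacement of every coordinate follows Roberts and Rosenthal (2006).

*Proof of Theorem 1.* The move replacing $\theta_i$ by $\theta_0$ has density $\lambda_0\lambda_i/\Lambda$ with respect to $\pi(d\theta_0)$. This density is symmetric in $\theta_0,\theta_i$, which is Zhu's detailed balance relation. It is also positive for $\pi$-almost every $\theta_0$. Replacing the coordinates in order shows that the chain is $\pi^{\otimes N}$-irreducible. Its holding probability is positive, so it is aperiodic. Hence part 1 holds from almost every state.

Now fix any $S^{(0)}\in\mathcal X$ and a nonempty set $J$ of labels. Hold the points in $J$ at their initial values. Let $Q$ be the kernel of the other coordinates, killed when a point in $J$ is replaced. It is symmetric with respect to the finite measure $m$ obtained by restricting $\pi^{\otimes(N-|J|)}$ to the corresponding section of $\mathcal X$. If $J$ contains every label, $m$ is a point mass.

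We have $Q1<1$ everywhere. The probability $u$ of never being killed satisfies $Qu=u$, so
$$\int u\,dm=\int Qu\,dm=\int u\,Q1\,dm .$$
Thus $u=0$ almost everywhere with respect to $m$.

Each accepted point has a conditional density with respect to $\pi$. So, on the event that $J$ is exactly the set of labels not yet replaced at time $t$, the law of the other coordinates is absolutely continuous with respect to $m$. It follows that $J$ is almost surely not the set of labels that are never replaced.

Hence the time $T$ by which all initial points have been replaced is almost surely finite. On $\{T\le t\}$, the law of $S^{(t)}$ is absolutely continuous with respect to $\pi^{\otimes N}$. By dominated convergence, the upper limit of the distance in part 1 is at most $\mathbb P(T>t)$, which tends to zero.

For the stationary chain, parts 2 and 3 follow from the ergodic theorem and the Kipnis–Varadhan theorem. Neither conclusion is affected by deleting finitely many iterations. By part 1, the law of $(S^{(t)},S^{(t+1)},\dots)$ converges in total variation to the stationary path law. Both conclusions therefore hold from $S^{(0)}$. ∎

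## Appendix 2: Proof of the variance bounds

From now on $\pi h=0$, and $U=(\theta_0,S)\sim\pi^{\otimes(N+1)}$. In (1), with $H=\bar h$, it suffices to consider bounded symmetric $F$. Indeed, $\mathcal E$ is continuous on $L^2$, convex, and invariant under permutations. For such $F$, put
$$D_i=F(U_{-i})-\frac1\Lambda\sum_j\lambda_jF(U_{-j}),\qquad \Gamma(U)=\sum_i\lambda_iD_i^2 .$$
The definition of the chain gives $\mathcal E(F)=\mathbb E[\lambda_0F(U_{-0})D_0]$. Exchangeability and $\sum_i\lambda_iD_i=0$ then give
$$\mathcal E(F)=\frac{\mathbb E\,\Gamma(U)}{N+1}=\mathbb E[\lambda_0D_0^2]. \tag{2}$$

Let $a$ be bounded with $\pi a=1$. Since $D_0-D_1=F(U_{-0})-F(U_{-1})$ and $\pi h=0$,
$$\langle\bar h,F\rangle=\mathbb E[h(\theta_1)a(\theta_0)(D_0-D_1)]. \tag{3}$$
For $f\in L^1(\pi)$ and bounded symmetric $\chi(U)$, we also have
$$\mathbb E[\chi f(\theta_1)a(\theta_0)(D_0-D_1)]=\mathbb E\big[\chi\,\{a(\theta_0)\bar f(S)-f(\theta_0)\bar a(S)\}D_0\big]. \tag{4}$$
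To see this, exchange $\theta_0$ and $\theta_1$ in the term containing $D_1$, and then average over the labels $1,\dots,N$.

*Proof of Theorem 2.* Take $a=\chi=1$ and $f=h$. By (2)–(4) and Cauchy–Schwarz,
$$\langle\bar h,F\rangle^2\le\mathbb E\big[(\bar h(S)-h(\theta_0))^2/\lambda_0\big]\,\mathcal E(F).$$
The upper bound follows from (1).

For the lower bound, take $F=\sum_{n=1}^Nf(\theta_n)$ with $f$ bounded, so that $\langle\bar h,F\rangle=\pi(hf)$. We have $\Gamma=\min_b\sum_i\lambda_i(F(U_{-i})-b)^2$. Choosing $b=\sum_{i=0}^Nf(\theta_i)$ gives
$$\mathcal E(F)\le\mathbb E[\lambda_0f(\theta_0)^2]\le\int f^2q_N.$$
Insert $f=(h\pi/q_N)\mathbf 1\{|h\pi/q_N|\le L\}$ into (1) and let $L\to\infty$. ∎

## Appendix 3: Proof of the limiting variance

Assume (C1)–(C4). Translate so that $\mu_*=0$. Translation and the centering of $h$ preserve these conditions. Throughout, $N$ is sufficiently large. Positive constants $c,C$ may change from line to line and do not depend on $N$ or $F$.

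### Moment matrices

Write $\tilde\theta=(1,\theta^T)^T$. For a finite collection $Z$ of points, define its moment matrix and the *leverage* of $y$ by
$$M(Z)=\sum_{z\in Z}\tilde z\tilde z^T,\qquad \ell(y\mid Z)=\tilde y^TM(Z)^{-1}\tilde y .$$
Leverage is affine invariant and does not increase when points are added to $Z$. With $\operatorname{Cov}_\pi$ the covariance of $\pi$, put
$$M_*=\begin{pmatrix}1&0\\0&\operatorname{Cov}_\pi\end{pmatrix},\qquad M_0=\begin{pmatrix}1/2&0\\0&\operatorname{Cov}_\pi\end{pmatrix},\qquad \varphi_*(y)=\varphi(y^T\Sigma_*^{-1}y).$$

**Lemma 1.** *Let $S$ consist of $N$ points.*

*(a) If $Z\subseteq S$ and $M(Z)$ is invertible, then $1/q(y\mid S)\le C\bar v(S)\,e^{CN\ell(y\mid Z)}$.*

*(b) If $(1+\eta)M(S)\succeq NM_0$ with $0\le\eta\le3$, then $q_*(y)/q(y\mid S)\le C\bar v(S)\,e^{\eta\varphi_*(y)}$.*

*Proof.* By Jensen's inequality, $(\det\Sigma(S))^{1/2}\le(\operatorname{tr}\operatorname{Cov}(S))^{d/2}\le\bar v(S)$. Let $\Delta=(y-\mu(S))^T\Sigma(S)^{-1}(y-\mu(S))$. Block inversion gives
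$$N\ell(y\mid S)=1+(y-\mu(S))^T\operatorname{Cov}(S)^{-1}(y-\mu(S)).$$
In the diagonal version, each of the $d$ terms of $\Delta$ is at most this quadratic form. So $\Delta\le dN\ell(y\mid Z)$ in both versions, and (a) follows from $\varphi(t)\le\varphi(1)(1+t)$.

For (b), the same identity gives $\Delta\le8d+(1+\eta)y^T\Sigma_*^{-1}y$. In the diagonal version, apply it to each coordinate, using the corresponding $2\times2$ principal submatrices. Finally, $\varphi$ is subadditive and $\varphi((1+\eta)t)\le(1+\eta)\varphi(t)$. ∎

We next recall the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $m\times m$ matrices $X_i\preceq I$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge s\Big)\le m\exp\Big(-\frac{s^2}{2\|\sum_i\mathbb EX_i^2\|+2s/3}\Big).$$
Apply it to $X_i=I-M_*^{-1/2}\tilde\theta_i\tilde\theta_i^TM_*^{-1/2}$. Since $\pi$ has four moments, $Z\sim\pi^{\otimes n}$ satisfies
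$$\mathbb P\big(M(Z)\not\succeq(1-t)nM_*\big)\le Ce^{-cnt^2},\qquad 0<t\le1. \tag{5}$$
The fourth moment also lets us choose $R=R_N\to\infty$ such that the ball $B=B(0,R)$ satisfies
$$R^2=o(\sqrt N),\qquad N\pi(B^c)\to0. \tag{6}$$

**Lemma 2.** *There are $p\in(0,1)$ and $m_0\ge1$, independent of $N$, with the following property. For integers $b\ge1$ and $bm_0\le n\le N$, a sample $Z\sim\pi^{\otimes n}$ satisfies*
$$\mathbb P\big(Z\subset B,\ M(Z)\succeq(n+b)M_0\big)\ge p^b .$$

*Proof.* Consider $m\ge2$ independent points with sample mean $\mu$ and sample second moment matrix $Q$. By the Schur complement, $M\succeq(m+1)M_0$ is equivalent to
$$\sqrt m\,(Q-\operatorname{Cov}_\pi)-\frac{\operatorname{Cov}_\pi}{\sqrt m}-\frac{2m^{3/2}}{m-1}\mu\mu^T\succeq0 .$$
The last two terms tend to zero in probability. The first converges in law to a Gaussian symmetric matrix. This limit is nondegenerate, because no nonzero quadratic form is almost surely constant under a density. It is therefore positive definite with positive probability.

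So for some $p>0$, the event has probability at least $2p$ for all $m\ge m_0$. By (6), for $m\le N$ the extra requirement that all points lie in $B$ removes probability at most $p$. Now split the $n$ points into $b$ independent groups of size at least $m_0$. ∎

### Two exchange estimates

Fix a ball $A$ with $\pi(A)>0$, and put $a=\mathbf 1_A/\pi(A)$. Let $x,y\sim\pi$ and $Z\sim\pi^{\otimes(N-1)}$ be independent.

Split the labels of $Z$ into two fixed halves whose sizes $n_1,n_2$ differ by at most one. Let $j_1,j_2$ be the numbers of points outside $B$ in the two halves. Call $Z$ *regular* if each half has moment matrix $\succeq(N/4)M_0$ and $j_1,j_2\le N/(8m_0)$. By (5), (6) and a binomial tail bound,
$$\mathbb P(Z\text{ is irregular})\le e^{-cN}. \tag{7}$$

For $f\ge0$, define
$$\Phi_{\rm reg}(f)=\mathbb E\big[f(x)a(y)\mathbf 1\{Z\text{ regular}\}\,|F(x,Z)-F(y,Z)|\big],$$
and define $\Phi_{\rm irr}(f)$ in the same way for irregular $Z$. Write $\|f\|_v^2=\pi(f^2v)$ and $\|f\|_w^2=\pi(f^2w)$. Appendix 4 proves the following bounds, uniformly in $f$ and in bounded symmetric $F$.

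**Lemma 3.** $\Phi_{\rm reg}(f)\le\big(C\|f\|_w+e^{o(\sqrt N)}\|f\|_v\big)\,\mathcal E(F)^{1/2}$.

**Lemma 4.** $\Phi_{\rm irr}(f)\le e^{-cN}\big(\|f\|_w+\|f\|_v\big)\,\mathcal E(F)^{1/2}$.

### Proof of Theorem 3

*Lower bound.* By the strong law and Scheffé's lemma, $q(\cdot\mid S)\to q_*$ in $L^1$ almost surely. Hence $q_N\to q_*$ in $L^1$. Theorem 2 and Fatou's lemma, applied along almost everywhere convergent subsequences, give $\liminf\sigma_N^2(h)\ge2V(h)$.

*Upper bound.* We may assume $V=V(h)=\|h\|_w^2<\infty$. By (1), it suffices to prove
$$\langle\bar h,F\rangle\le(\sqrt V+o(1))\,\mathcal E(F)^{1/2}\quad\text{uniformly in }F. \tag{8}$$

*Step 1: truncation.* By Cauchy–Schwarz,
$$\pi\big((v/\pi)^{1/2}\big)\le\Big(\int v^{-1}d\theta\Big)^{1/2}\pi(v^2)^{1/2}<\infty.$$
On $\Theta$, up to a constant factor,
$$h^2v\,e^{\kappa\varphi_*}=(h^2w)^\kappa(h^2v)^{1-\kappa}(v/\pi)^\kappa .$$
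Choose $\kappa>0$ with $3\kappa+(1-\kappa)/(1+\delta)\le1$. Hölder's inequality and (C4) show that this function is $\pi$-integrable. For $h_N=h\mathbf 1\{\varphi_*\le\sqrt N\}$, it follows that
$$\|h-h_N\|_v^2\le Ce^{-\kappa\sqrt N},\qquad \|h-h_N\|_w\to0 . \tag{9}$$

Let $\chi(U)$ be the indicator that $M(U_{-i})\succeq(N/4)M_0$ for every $i$. It is symmetric, and it equals one whenever $Z=(\theta_2,\dots,\theta_N)$ is regular. Replacing $h(\theta_1)$ by $\chi h_N(\theta_1)$ in (3) therefore causes an error of at most
$$\Phi_{\rm reg}(|h-h_N|)+\Phi_{\rm irr}(|h|).$$
By Lemmas 3 and 4 and (9), this is $o(1)\,\mathcal E(F)^{1/2}$.

By (4) and (2), the remaining term is at most $(\sqrt{T_1}+\sqrt{T_2})\,\mathcal E(F)^{1/2}$, where
$$T_1=\mathbb E\big[\chi\,a(\theta_0)^2\,\overline{h_N}(S)^2/\lambda_0\big],\qquad T_2=\mathbb E\big[\chi\,h_N(\theta_0)^2\,\bar a(S)^2/\lambda_0\big].$$

*Step 2: $T_1\to0$.* Since $A$ and $\pi$ are bounded, Lemma 1(b) with $\eta=3$ gives $T_1\le C\,\mathbb E[\overline{h_N}(S)^2\bar v(S)]$. The integrand tends to zero in probability. It is dominated by $\overline{h^2}(S)\,\bar v(S)$, which converges almost surely to $\pi(h^2)\pi(v)$. The expectation of this dominating variable is
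$$N^{-1}\pi(h^2v)+(1-N^{-1})\pi(h^2)\pi(v),$$
which has the same limit. The dominating variables are thus uniformly integrable, and $T_1\to0$.

*Step 3: $\limsup T_2\le V$.* Let $\eta$ be the least nonnegative number with $(1+\eta)M(S)\succeq NM_0$. Then $T_2\le\pi(h_N^2w\,\psi_N)$, where
$$\psi_N(y)=\mathbb E\left[\mathbf 1\{\eta\le3\}\,\bar a(S)^2\,\frac{q_*(y)}{q(y\mid S)}\right].$$
By (5), $\mathbb P(\eta>t)\le Ce^{-cNt^2}$ for $0\le t\le3$. Hence $\mathbb E[\mathbf 1\{\eta\le3\}e^{2\eta\sqrt N}]\le C$. Lemma 1(b) and Cauchy–Schwarz now give $\psi_N(y)\le C$ whenever $\varphi_*(y)\le\sqrt N$.

For fixed $y$, the integrand defining $\psi_N(y)$ tends to one almost surely, and it is bounded in $L^2$ by Lemma 1(b). So $\psi_N(y)\to1$. Dominated convergence gives $\limsup T_2\le V$, which proves (8). The central limit theorem follows from Theorem 1. ∎

## Appendix 4: Proof of the exchange estimates

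A *swap* passes from $U_{-i}$ to $U_{-j}$. By Cauchy–Schwarz,
$$|F(U_{-i})-F(U_{-j})|^2\le(\lambda_i^{-1}+\lambda_j^{-1})(\lambda_iD_i^2+\lambda_jD_j^2)\le(\lambda_i^{-1}+\lambda_j^{-1})\,\Gamma(U). \tag{10}$$
We call $\lambda_i^{-1}+\lambda_j^{-1}$ the *resistance* of the swap. Since $\pi$ is bounded, Lemma 1(a) bounds it in terms of the leverages of the two exchanged points with respect to the unchanged points.

Both proofs follow a path
$$(x,Z)\longrightarrow(x,Z')\longrightarrow(y,Z')\longrightarrow(y,Z),\qquad M(Z')\succeq NM_0 .$$
For $y\in A$, Lemma 1(b) with $\eta=0$ shows that the middle swap has resistance at most
$$C\,(v+w)(x)\,\bar v(Z'). \tag{11}$$

### Proof of Lemma 3

Form $Z'$ by redrawing each point of $Z$ that lies in $B$, independently from $\pi(\cdot\mid B)$. Then $Z'\sim\pi^{\otimes(N-1)}$. Let $\mathcal G$ record the labels and positions of the points outside $B$. Given $\mathcal G$, the samples $Z$ and $Z'$ are independent.

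Let $O$ be the event that, for $l=1,2$, the redrawn points of half $l$ have moment matrix $\succeq(n_l+1)M_0$. If $Z$ is regular, Lemma 2 applies with $n=n_l-j_l$ and $b=j_l+1$. It gives $\mathbb P(O\mid\mathcal G)\ge p^{j_1+j_2+2}$. Set
$$W=\mathbf 1\{Z\text{ regular}\}\,\mathbf 1_O/\mathbb P(O\mid\mathcal G).$$
Then $\mathbb E[W\mid x,y,Z]=\mathbf 1\{Z\text{ regular}\}$, so we may replace the indicator in $\Phi_{\rm reg}$ by $W$. By (6),
$$\mathbb EW^4\le p^{-8}\exp\{p^{-4}N\pi(B^c)\}\le C.$$
With (C2), this bounds $\mathbb E[W^2\bar v(Z)]$ and $\mathbb E[W^2\bar v(Z')]$ by constants.

*The middle swap.* On $\{W>0\}$ we have $M(Z')\succeq NM_0$. The unweighted law of $(x,y,Z')$ is $\pi^{\otimes(N+1)}$, and $(W,Z')$ is independent of $(x,y)$. The first inequality in (10), together with (2), (11) and Cauchy–Schwarz, gives
$$\mathbb E\big[f(x)a(y)W\,|F(x,Z')-F(y,Z')|\big]\le C(\|f\|_v+\|f\|_w)\,\mathcal E(F)^{1/2}.$$

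*The other swaps.* Change $Z$ into $Z'$ one label at a time, finishing the first half before starting the second. On $\{W>0\}$, the unchanged points always include the old second half or the new first half. Their moment matrix is therefore $\succeq(N/4)M_0$. Both exchanged points lie in $B$, so for $y\in A$ the resistance is at most $e^{CR^2}v(x)\bar v(Z)$. This holds whether $x$ or $y$ is present.

On the event that a given label is redrawn, the unweighted law of the $N+1$ points involved in its swap is at most $\pi(B)^{-1}\pi^{\otimes(N+1)}$. By (10), (2) and Cauchy–Schwarz, that swap contributes at most
$$Ce^{CR^2}\|f\|_v\{(N+1)\mathcal E(F)\}^{1/2}.$$
There are fewer than $2N$ such swaps, and $N^{3/2}e^{CR^2}=e^{o(\sqrt N)}$. ∎

### Proof of Lemma 4

We keep about $\sqrt N$ points of $Z$ as *anchors* and move about $\sqrt N$ *scouts* to a hub. The anchors allow old points to be removed, and the scouts allow new points to be inserted. For each level of degeneracy, the cost is subexponential in $N$ while the probability is exponentially small.

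*Step 1: levels.* Form $n=\lfloor(N-1)/(d+1)\rfloor$ disjoint blocks of $d+1$ points of $Z$. Call a block $\varepsilon$-good if its moment matrix is $\succeq\varepsilon^2I$ and its first point lies in $\Theta_\varepsilon$. We claim that a block fails to be $\varepsilon$-good with probability at most $C\varepsilon^\beta$, for some $\beta>0$.

For $T\ge2$, the block lies in $B(0,T)$ except with probability $C/T$. Since $\pi$ is bounded, the part of this ball within distance $T^{-d}$ of any hyperplane has mass at most $C/T$. The determinant of the block's moment matrix is the product of the squared distances from each point after the first to the affine hull of its predecessors. So, except with probability $C/T$, this determinant is at least $T^{-2d^2}$ and the least eigenvalue is at least $cT^{-2d^2-2d}$. Taking $T$ to be a small power of $1/\varepsilon$ and using (C3) proves the claim.

Fix a large integer $r_0$, so that in particular $\pi\ge2^{-r_0}$ within distance $2^{-r_0}$ of every hub. The *level* of $Z$ is the least integer $r\ge r_0$ for which at least half of the blocks are $2^{-r}$-good. It exceeds $r$ with probability at most $2^n(C2^{-\beta r})^{n/2}$. Using this for levels above $r_0$, and (7) for level $r_0$, we obtain
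$$\mathbb P(Z\text{ is irregular and has level }r)\le e^{-crN},\qquad r\ge r_0. \tag{12}$$

Fix $Z$ of level $r$, and put $\varepsilon=2^{-r}$ and $k=(d+1)\lceil\sqrt N\rceil$. Constants and $o(N)$ terms below do not depend on $r$ or $Z$.

*Step 2: anchors.* Let $Z_0$ be a set of $k$ points of $Z$ that maximizes $\det M(Z_0)$. We use the exchange argument of D-optimal design (Fedorov, 1972). For $z\in Z\setminus Z_0$, put $Z_1=Z_0\cup\{z\}$. For each $u\in Z_1$,
$$\det M(Z_1\setminus\{u\})=(1-\ell(u\mid Z_1))\det M(Z_1).$$
So $z$ has the least leverage in $Z_1$. These $k+1$ leverages sum to $d+1$, and therefore
$$\ell(z\mid Z_0)=\frac{\ell(z\mid Z_1)}{1-\ell(z\mid Z_1)}\le\frac{d+1}{k-d}. \tag{13}$$

Since $\tilde z\tilde z^T\preceq\ell(z\mid Z_0)M(Z_0)$, this gives $M(Z)\preceq(CN/k)M(Z_0)$. The good blocks give $M(Z)\succeq cN\varepsilon^2I$. Hence $M(Z_0)\succeq ck\varepsilon^2I$.

There are more than $k$ good blocks, so some $z_*\in Z\setminus Z_0$ lies in $\Theta_\varepsilon$. Combining (13) with the lower bound on $M(Z_0)$,
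$$\ell(u\mid Z_0)\le C/k\qquad\text{for all }u\in B(z_*,\varepsilon). \tag{14}$$

*Step 3: scouts.* Place balls of radius $\varepsilon$ along the path from $z_*$ to its hub, with consecutive centers at distance at most $\varepsilon$. At the hub, double the radius repeatedly until it equals $2^{-r_0}$. This gives a chain of at most $C\varepsilon^{-2}$ balls, and $\pi\ge\varepsilon$ on each.

Fix small balls $B_0,\dots,B_d$ inside the unit ball such that $M(u_0,\dots,u_d)\succeq cI$ whenever $u_i\in B_i$. A *frame* in $B(z,\rho)$ consists of $d+1$ independent points, the $i$th uniform on $z+\rho B_i$. By affine invariance, any $m$ frames in this ball satisfy
$$\ell(u\mid\text{frames})\le C(1+|u-z|^2/\rho^2)/m. \tag{15}$$

We construct $Z'$ by three phases of single swaps, keeping the anchors throughout.

1. Replace the first $k$ points of $Z\setminus Z_0$, in label order, by $\lceil\sqrt N\rceil$ independent frames in $B(z_*,\varepsilon)$. These are the scouts. By (13) and (14), the exchanged points have leverage at most $C/k$.

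2. Move the scouts from each ball of the chain to the next, replacing one frame after another by a new independent frame. During any swap, all frames but one are intact. One of the two balls thus contains at least $ck$ intact frames. By (15), the exchanged points have leverage at most $C/k$.

3. Independently draw $N-1-2k$ points from the product of $\pi$, conditioned on the event of Lemma 2 with $b=2k+1$. Substitute them, in label order, for the remaining original points outside $Z_0$. Outgoing points have leverage at most $C/k$ by (13). Incoming points have leverage at most $CR^2/k$ by (15), because the scouts now occupy a fixed ball at a hub.

The third phase ensures $M(Z')\succeq NM_0$. We swap $x$ for $y$ and then reverse the three phases. The whole path has at most $CN\varepsilon^{-2}$ swaps. Every new point has norm at most $R+C/\varepsilon$, and $NR^2/k=o(N)$ by (6). So, by Lemma 1(a) and (11), for $y\in A$ each resistance is at most
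$$e^{o(N)}\varepsilon^{-C}(v+w)(x)\,\bar v(Z). \tag{16}$$

*Step 4: summing along the path.* The $N+1$ points involved in a swap consist of one or both of $x,y$, some original points $z_J$, at most $k+1$ scouts, and some points from the third phase.

The label set $J$ is determined by the labels of the anchors and the number of original points removed. It therefore belongs to a deterministic family $\mathcal J$ of at most $N^{k+1}$ sets. Given $(x,y,Z)$, the new points involved have a joint density, relative to the product of $\pi$, of at most
$$(C\varepsilon^{-d-1})^{k+1}p^{-(2k+1)}\le e^{Crk}.$$

Define $\Gamma^*(x,y,Z)$ as the sum, over $J\in\mathcal J$ and nonempty $X\subseteq\{x,y\}$, of $\Gamma(X,z_J,\cdot)$ integrated against $\pi$ in its remaining arguments. The conditional mean of $\Gamma$ at any swap is at most $e^{Crk}\Gamma^*$. By (2),
$$\mathbb E\,\Gamma^*\le3N^{k+1}(N+1)\,\mathcal E(F)=e^{o(N)}\mathcal E(F). \tag{17}$$

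Take square roots in (10), sum along the path, use (16), and average over the new points. For almost every $(x,y,Z)$ with $y\in A$ and $Z$ of level $r$, this gives
$$|F(x,Z)-F(y,Z)|\le e^{r\,o(N)}\big\{(v+w)(x)\,\bar v(Z)\,\Gamma^*(x,y,Z)\big\}^{1/2}.$$
This inequality is pointwise and its right side does not involve the chosen path, so no measurable choice of paths is needed.

By (12), (C2) and Cauchy–Schwarz, the expectation of $\bar v(Z)$ over irregular $Z$ of level $r$ is at most $Ce^{-crN/2}$. Another application of Cauchy–Schwarz, with (17), gives
$$\Phi_{\rm irr}(f)\le\sum_{r\ge r_0}e^{r\,o(N)-crN/4}\,(\|f\|_v+\|f\|_w)\,\mathcal E(F)^{1/2}.$$
For large $N$ the sum is exponentially small. ∎

## Appendix 5: Proofs concerning the accessibility condition

*Proof of Proposition 1.* In cases 2 and 3, use straight segments to a hub at the origin. Take $\Theta_\varepsilon$ to be the centered ball of radius $(c'\log(1/\varepsilon))^{1/s}$ in case 2 and of radius $\varepsilon^{-c'}$ in case 3, with $c'$ small. Markov's inequality bounds the mass outside it.

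A log-concave density satisfies $\pi(\theta)\le Ce^{-c|\theta|}$. So the convex set $L=\{\pi\ge\varepsilon\}$ lies in a centered ball of radius $C\log(1/\varepsilon)$, and
$$\pi(L^c)\le\sqrt\varepsilon\int\sqrt\pi\le C\sqrt\varepsilon.$$
Let $\Theta_\varepsilon$ be the set of points at distance more than $\varepsilon$ from $L^c$. Surface area is monotone under inclusion of convex bodies, so $L\setminus\Theta_\varepsilon$ has mass at most $C\varepsilon\log^{d-1}(1/\varepsilon)$. The set $\Theta_\varepsilon$ is convex, and for small $\varepsilon$ it contains a fixed interior point of the support. Use that point as the hub, with straight segments as paths.

For a finite mixture, take the unions of the components' hubs and of their sets $\Theta_\varepsilon$. Both mixing and bounded reweighting require only a change of $\varepsilon$ by a constant factor. ∎

*Proof of Proposition 2.* The density is bounded and decays faster than every Gaussian. This gives (C2), (C4) and the boundedness of $w$.

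Fix $N$, put $I_j=[j-j^{-2},j+j^{-2}]$, and let $F_j$ be the indicator that all $N$ points lie in $I_j$. Then
$$\langle\bar h-\pi h,F_j\rangle=(1-\pi h)\,\pi(I_j)^N\ge c\,(cj^{-2}e^{-j^3})^N .$$

The quantity $\mathcal E(F_j)$ is the stationary probability of a step from $I_j^N$ to its complement. In such a step, either the new state has a point in $\{j^{-2}<|\theta-j|\le1/2\}$, or the proposal is more than $1/2$ from $j$. From $I_j^N$, the proposal has mean within $1/4$ of $j$ and standard deviation at most $j^{-2}$. Hence
$$\mathcal E(F_j)\le CNe^{-(j-1/2)^4}+2e^{-j^4/32}.$$
Thus $\langle\bar h-\pi h,F_j\rangle^2/\mathcal E(F_j)\to\infty$ as $j\to\infty$. Optimizing over multiples of $F_j$ in (1) gives $\sigma_N^2(h)=\infty$. ∎
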